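\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\title{Mesh-Independent Linear Convergence of a Majorized ABCD Method for Sparse PDE-constrained Optimization Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the majorized accelerated block coordinate descent (mABCD) method for the dual of an elliptic control problem with $L^1$ cost and control bounds of opposite signs. Song, Sun and Toh examined how its $O(1/k^2)$ complexity bound depends on the mesh size $h$. We prove that the same algorithm, without restarts, converges globally and linearly, with one rate for all sufficiently fine meshes. We also identify the limit of the constant in the complexity bound, correcting the earlier mesh independence theorem, and show that the constant converges with the sharp order $h^2$. No hypothesis on the discretization error is needed. Finally, the discrete iterates converge to those of a function space algorithm, uniformly in the iteration number.

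\medskip
\noindent\textbf{Keywords:} PDE-constrained optimization; sparsity; block coordinate descent; error bound; linear convergence; mesh independence.
\end{abstract}

\section{Introduction}\label{sec:1}

An optimization problem governed by a partial differential equation can be discretized on arbitrarily fine meshes. A convergence estimate for a solver is therefore most useful when it survives refinement. This paper establishes such estimates for the sparse control problem
\begin{equation}\label{P}
\left\{\begin{aligned}
\min_{(y,u)\in H_0^1(\Omega)\times L^2(\Omega)}\ &\frac12\|y-y_d\|_{L^2}^2+\frac\alpha2\|u\|_{L^2}^2+\beta\|u\|_{L^1}\\
\text{s.t.}\quad &Ly=u+y_r\ \text{ in }\Omega,\\
&u\in U_{ad}=\{v\in L^2(\Omega): a\le v\le b\ \text{a.e.}\}.
\end{aligned}\right.\tag{P}
\end{equation}
Here $\alpha,\beta>0$ and $y_d,y_r\in L^2(\Omega)$. The domain $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, is bounded and convex, and its boundary $\Gamma$ is polyhedral or of class $C^{1,1}$. We work under the following assumption.

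\begin{assumption}\label{ass:1}
We have $Ly=-\sum_{i,j}\partial_j(a_{ij}\partial_iy)+c_0y$, where $(a_{ij})$ is symmetric, uniformly elliptic and Lipschitz continuous, and $0\le c_0\in L^\infty(\Omega)$. The bounds are real numbers with $a<0<b$, and we put $m=\min\{-a,b\}$.
\end{assumption}

\begin{remark}
The setting of \cite{SST} is stated with $a_{ij}\in L^\infty(\Omega)$ and $a\le0\le b$. Lipschitz coefficients give the $H^2$ regularity behind second order finite element estimates, which are used in \cite{SST} as well. If $ab=0$, the $L^1$ term is linear on $U_{ad}$ and the dual solution need not be unique. Our linear convergence result does not cover that case; see Remark~\ref{rem:deg}.
\end{remark}

Let us review the related work. Problem \eqref{P} was studied by Stadler \cite{Stadler}, and finite element estimates of order $h$ for the control are given in \cite{WW,SCYerr}. Mesh independence is classical for Newton-type methods \cite{DHV,HU}. Among first order methods, Song, Chen and Yu \cite{SCYalg} proposed to solve the dual of \eqref{P} by combining Cui's mABCD method \cite{Cui,CST} with the symmetric Gauss--Seidel (sGS) technique \cite{LST}. In \cite{SCYmesh} they used second order growth to derive an $O(1/k)$ estimate for the dual iterates, and gave two mesh independence statements.

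Our starting point is the paper of Song, Sun and Toh \cite{SST}. For the discrete dual objective $\Phi_h$, the sGS-mABCD iterates satisfy
\begin{equation}\label{old}
\Phi_h(z_h^k)-\min\Phi_h\le\frac{4\tau_h}{(k+1)^2}.
\end{equation}
The main result there, \cite[Theorem 4]{SST}, assumes that the dual solutions satisfy $\|z^*-z_h^*\|_{L^2}=O(h)$. It asserts that $\tau_h\le\tau+Ch$, where $\tau$ is the corresponding constant in function space.

For the same algorithm and the same $\tau_h$, and without that hypothesis, we prove in Theorem~\ref{thm:main} that for all small $h$ and all $k\ge1$
\begin{equation}\label{new}
\Phi_h(z_h^k)-\min\Phi_h\le\frac{4\tau_h}{(k+1)^2}\,\rho^{\lfloor(k-1)/3\rfloor},
\qquad |\tau_h-\tau(\gamma)|\le Ch^2 .
\end{equation}
The rate $\rho<1$ is independent of $h$, $y_d$, $y_r$ and the starting point. Thus the mesh-independent complexity improves from $O(\varepsilon^{-1/2})$ to $O(\log(1/\varepsilon))$.

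The second estimate in \eqref{new} holds for interpolated smooth starting points, and its order is sharp. The number $\tau(\gamma)$, with $\gamma=n+2$, is the constant of a function space algorithm with an additional proximal term. It cannot be replaced by $\tau$: the inequality $\tau_h\le\tau+Ch$ fails in general (Remark~\ref{rem:sharp}). We also show that the discrete iterates approach those of this function space algorithm uniformly in $k$.

For strongly convex objectives, the accelerated proximal gradient method is known to converge linearly without restarts. This is due to Li, Shi and Yuan \cite{LSY} and Bao, Chen and Li \cite{BCL}. Under an error bound, linear convergence is known when the extrapolation parameters stay away from $1$ \cite{WCP}. These results do not apply here, since the method is an alternating one, $\Phi_h$ is not strongly convex, and the parameters tend to $1$.

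Like \cite{LSY,BCL}, we show that a Lyapunov function of the type used in \cite{BT} decays geometrically. Two observations make this possible. First, a sign relation between the two multipliers gives a global error bound with a constant independent of $h$. Second, although each of the two proximal terms may degenerate, their sum is uniformly positive definite, and the extrapolation step couples them.

Section~\ref{sec:2} describes the dual problem and the method in function space. Section~\ref{sec:3} treats the discretization and proves linear convergence under a condition on the discrete control. Section~\ref{sec:4} verifies this condition on all fine meshes and proves the main theorem. Section~\ref{sec:5} contains concluding remarks.

\section{Duality-based approach}\label{sec:2}

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$ and its powers, and $\|v\|_D^2=\langle v,Dv\rangle$ for $D\succeq0$. The projection onto an interval $J$ is $\Pi_J$. The normal cone to $J$ is $N_J$, which is empty outside $J$. The letter $c$ denotes absolute constants. The letter $C$ denotes constants that may depend on the data and the mesh regularity, but not on $h$ or $k$.

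\subsection{Dual of problem (P)}

Let $S$ be the solution operator of $L$ with homogeneous Dirichlet conditions. It is self-adjoint on $L^2(\Omega)$ and bounded from $L^2$ to $H^2\cap H_0^1$ \cite{Grisvard}. With $A=S^{-1}$ and $z=(\lambda,p,\mu)\in L^2\times(H^2\cap H_0^1)\times L^2$, the dual problem is
\begin{equation}\label{D}
\begin{aligned}
\min\ \Phi(z)={}&\frac12\|Ap-y_d\|^2+\frac1{2\alpha}\|p-\lambda-\mu\|^2+\langle p,y_r\rangle\\
&+\delta_{\{|\lambda|\le\beta\}}(\lambda)+\delta^*_{U_{ad}}(\mu)-\frac12\|y_d\|^2,
\end{aligned}\tag{D}
\end{equation}
where $\delta$ and $\delta^*$ denote indicator and support functions. A point $z^*$ solves \eqref{D} if and only if $u^*=(p^*-\lambda^*-\mu^*)/\alpha$ satisfies
\begin{equation}\label{kkt}
p^*=S\big(y_d-S(u^*+y_r)\big),\qquad u^*\in N_{[-\beta,\beta]}(\lambda^*),\qquad \mu^*\in N_{[a,b]}(u^*)\quad\text{a.e.}
\end{equation}
These are the optimality conditions of the uniquely solvable problem \eqref{P}; see \cite{Stadler,SCYalg}. Since $a<0<b$, the two inclusions amount to
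\begin{equation}\label{proj}
\lambda^*=\Pi_{[-\beta,\beta]}(p^*),\qquad \mu^*=p^*-\Pi_{[\alpha a-\beta,\,\alpha b+\beta]}(p^*).
\end{equation}
Hence $z^*$ is unique. Since $H^2\subset C^{0,1/2}$, the functions $u^*,\lambda^*,\mu^*$ belong to $H_0^1\cap C^{0,1/2}(\bar\Omega)$.

\subsection{The sGS-majorized ABCD method in Hilbert space for (D)}

For fixed $\nu=\lambda+\mu$, the quadratic part of $\Phi$ is minimized in $p$ by
\begin{equation}\label{PT}
P(\nu)=T\nu+\alpha(\alpha I+S^2)^{-1}(Sy_d-S^2y_r),\qquad T=S^2(\alpha I+S^2)^{-1}=(I+\alpha A^2)^{-1}.
\end{equation}
We use the usual parameters
\[
t_1=1,\qquad t_{k+1}=\frac{1+\sqrt{1+4t_k^2}}2,\qquad \theta_k=\frac{t_k-1}{t_{k+1}}.
\]
They satisfy $t_{k+1}(t_{k+1}-1)=t_k^2$ and $t_k+\frac12\le t_{k+1}\le t_k+1$. In particular $t_k\ge(k+1)/2$, and $\frac15\le\theta_k\le1$ for $k\ge2$. For $\sigma\ge1$ put $\psi_\sigma(t)=t-\Pi_{[\alpha a/\sigma,\alpha b/\sigma]}(t)$.

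\begin{algo}[sGS-mABCD for \eqref{D} with parameter $\sigma$]\label{alg:c}
Set $\tilde z^1=z^0$. For $k=1,2,\dots$:

\noindent\textbf{Step 1.} Compute
\begin{align*}
\hat p^k&=P(\tilde\lambda^k+\tilde\mu^k),&\lambda^k&=\Pi_{[-\beta,\beta]}(\hat p^k-\tilde\mu^k),\\
p^k&=P(\lambda^k+\tilde\mu^k),&\mu^k&=\psi_\sigma\big(\tilde\mu^k+\sigma^{-1}(p^k-\lambda^k-\tilde\mu^k)\big).
\end{align*}
\textbf{Step 2.} Set $\tilde z^{k+1}=z^k+\theta_k(z^k-z^{k-1})$.
\end{algo}

This is the sGS-mABCD method with the proximal term $\frac{\sigma-1}{2\alpha}\|\mu-\tilde\mu^k\|^2$ in the $\mu$-subproblem. Its convergence factor, in the sense of \cite{SST}, is
\begin{equation}\label{tau}
\tau(\sigma)=\frac1{2\alpha}\Big(\|\lambda^0-\lambda^*\|_T^2+\sigma\|\mu^0-\mu^*\|^2\Big).
\end{equation}
Algorithm 3 of \cite{SST} and its factor $\tau$ correspond to $\sigma=1$.

\section{Finite element discretization}\label{sec:3}

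\subsection{Piecewise linear finite elements}

\begin{assumption}\label{ass:2}
The simplicial meshes $\mathcal T_h$, with maximal cell diameter $h\le1$, form a shape regular and quasi-uniform family with $h\to0$. The cells cover a convex polytope $\bar\Omega_h\subset\bar\Omega$ whose boundary vertices lie on $\Gamma$, and $|\Omega\setminus\Omega_h|\le Ch^2$. If $\Omega$ is a polytope, then $\Omega_h=\Omega$.
\end{assumption}

Let $Y_h$ be the space of continuous piecewise linear functions vanishing outside $\Omega_h$. Let $x_i$ be the interior nodes, $\phi_i$ the nodal basis and $I_h$ the nodal interpolation, and write $v_i=v(x_i)$. Let $S_h:L^2\to Y_h$ be the Galerkin approximation of $S$. It is self-adjoint, with $\|S_h\|\le\|S\|$. We use the standard estimates \cite{Ciarlet,RT}
\begin{equation}\label{fe}
\begin{aligned}
\|w-I_hw\|+h^{3/2}\|w-I_hw\|_{L^\infty}&\le Ch^2\|w\|_{H^2}&&(w\in H^2\cap H_0^1),\\
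\|(S-S_h)v\|+h^{3/2}\|(S-S_h)v\|_{L^\infty}&\le Ch^2\|v\|&&(v\in L^2).
\end{aligned}
\end{equation}
They imply, the second bound by duality,
\begin{equation}\label{smooth}
\|S_hv\|_{L^\infty}\le C\|v\|,\qquad \|S_hv\|\le C\|v\|_{L^1}.
\end{equation}
The inverse and Poincar\'e inequalities on each cell give
\begin{equation}\label{inv}
h\|\nabla v_h\|\le C\big(\|v_h-v\|+h\|\nabla v\|\big)\qquad(v_h\in Y_h,\ v\in H^1).
\end{equation}
Define $T_h$ and $P_h$ by \eqref{PT} with $S_h$ in place of $S$, and let $A_h=(S_h|_{Y_h})^{-1}$. Then $0\preceq T_h\preceq I$, and by the resolvent identity
\begin{equation}\label{Th}
\|T_h-T\|\le Ch^2,\qquad\|P_h(\nu)-P(\nu)\|\le Ch^2(1+\|\nu\|).
\end{equation}

Let $M_h$ be the mass matrix and $W_h=\operatorname{diag}(\int\phi_i)$ the lumped mass matrix. On $Y_h$ put $(v,w)_h=\sum_i(W_h)_{ii}v_iw_i$ and $|v|_h^2=(v,v)_h$. Let $R:Y_h\to Y_h$ be the operator with matrix $W_h^{-1}M_h$, so that
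\[
(Rv,w)_h=\langle v,w\rangle .
\]
The value $(Rv)_i$ is the mean of $v$ with weight $\phi_i$. Thus $R_{ij}\ge0$, the row sums are at most $1$, and $R_{ij}=0$ if $|x_i-x_j|>h$.

With $\gamma=n+2\in\{4,5\}$ one has $\|v\|^2\le|v|_h^2\le\gamma\|v\|^2$; see \cite[Proposition 1]{SST}. Hence $R$, which is self-adjoint for both inner products, has its spectrum in $[1/\gamma,1]$. Put
\[
D_1=R^{-1}-I,\qquad D_2=\gamma R-I .
\]
Since $t^{-1}+\gamma t\ge2\sqrt\gamma\ge4$ for $t>0$, spectral calculus gives
\begin{equation}\label{D12}
0\preceq D_1,D_2\preceq4I,\qquad D_1+D_2\succeq2I,\qquad I-R\preceq D_1\preceq\gamma(I-R).
\end{equation}
On a cell $E$ one has $\int_E(I_h(v^2)-v^2)=\frac{|E|}{(n+1)(n+2)}\sum(v(x)-v(x'))^2$, where the sum runs over the edges $[x,x']$ of $E$. Therefore
\begin{equation}\label{lump}
C^{-1}h^2\|\nabla v\|^2\le\|v\|_{D_1}^2=|v|_h^2-\|v\|^2\le Ch^2\|\nabla v\|^2\qquad(v\in Y_h).
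\end{equation}

\subsection{The discretized sGS-majorized ABCD algorithm}

Let $f$ be the indicator function of $\{\lambda\in Y_h:|\lambda|\le\beta\}$, and let $g(\mu)=\max\{\langle\mu,u\rangle:u\in Y_h\cap U_{ad}\}\ge0$. Subdifferentials on $Y_h$ are taken in the $L^2$ inner product, so
\begin{equation}\label{sub}
\begin{aligned}
v\in\partial f(\lambda)&\iff(Rv)_i\in N_{[-\beta,\beta]}(\lambda_i)\ \text{ for all }i,\\
u\in\partial g(\mu)&\iff(R\mu)_i\in N_{[a,b]}(u_i)\ \text{ for all }i.
\end{aligned}
\end{equation}
Let $y_{d,h}$ be the $L^2$ projection of $y_d$ onto $Y_h$. The discrete dual problem of \cite{SCYalg,SST} is
\begin{equation}\label{Dh}
\min_{z\in Y_h^3}\Phi_h(z)=\frac12\|A_hp-y_{d,h}\|^2+\frac1{2\alpha}\|p-\lambda-\mu\|^2+\langle p,y_r\rangle+f(\lambda)+g(\mu)-\frac12\|y_{d,h}\|^2.\tag{$\mathrm D_h$}
\end{equation}
The function $\Phi_h$ is coercive, so a minimizer $z_h^*$ exists. With $u_h^*=(p_h^*-\lambda_h^*-\mu_h^*)/\alpha$, minimizers are characterized by
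\begin{equation}\label{kkth}
p_h^*=S_h\big(y_d-S_h(u_h^*+y_r)\big),\qquad u_h^*\in\partial f(\lambda_h^*)\cap\partial g(\mu_h^*).
\end{equation}
In the rest of this section we omit the index $h$ on the iterates.

\begin{algo}[sGS-mABCD for \eqref{Dh}]\label{alg:d}
Set $\tilde z^1=z^0\in Y_h^3$. For $k=1,2,\dots$:

\noindent\textbf{Step 1.} Compute
\begin{align*}
\hat p^k&=P_h(\tilde\lambda^k+\tilde\mu^k),\\
\lambda^k&=\arg\min_\lambda\ f(\lambda)+\tfrac1{2\alpha}\|\lambda+\tilde\mu^k-\hat p^k\|^2+\tfrac1{2\alpha}\|\lambda-\tilde\lambda^k\|_{D_1}^2,\\
p^k&=P_h(\lambda^k+\tilde\mu^k),\\
\mu^k&=\arg\min_\mu\ g(\mu)+\tfrac1{2\alpha}\|\lambda^k+\mu-p^k\|^2+\tfrac1{2\alpha}\|\mu-\tilde\mu^k\|_{D_2}^2.
\end{align*}
\textbf{Step 2.} Set $\tilde z^{k+1}=z^k+\theta_k(z^k-z^{k-1})$.
\end{algo}

The quadratic forms of $D_1$ and $D_2$ have the matrices $W_h-M_h$ and $\gamma M_hW_h^{-1}M_h-M_h$. So this is exactly Algorithm 5 of \cite{SST}. By \eqref{sub}, the two nonsmooth subproblems have the solutions
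\begin{equation}\label{closed}
\begin{aligned}
\lambda^k&=I_h\Pi_{[-\beta,\beta]}\big(\tilde\lambda^k+R(\hat p^k-\tilde\lambda^k-\tilde\mu^k)\big),\\
\mu^k&=R^{-1}I_h\psi_\gamma\big(R\tilde\mu^k+\gamma^{-1}(p^k-\lambda^k-\tilde\mu^k)\big).
\end{aligned}
\end{equation}
In our notation, the factor in \eqref{old} is
\begin{equation}\label{tauh}
\tau_h=\frac1{2\alpha}\|z^0-z_h^*\|_{\mathcal H}^2,\qquad\mathcal H=\operatorname{Diag}(T_h+D_1,\ 0,\ I+D_2)\preceq5I.
\end{equation}

\subsection{Linear convergence}

We call $u\in Y_h$ \emph{resolved} if $\|u-Ru\|_{L^\infty}\le m/2$. Proposition~\ref{prop:err} will show that $u_h^*$ is resolved for all small $h$. The notion is useful because of the following sign relation.

\begin{lemma}\label{lem:sign}
Let $\bar u\in\partial f(\bar\lambda)\cap\partial g(\bar\mu)$ be resolved, and let $v\in\partial f(\lambda)$ and $u\in\partial g(\mu)$. Then at every interior node
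\[
(\lambda-\bar\lambda)_i\,\big(R(\mu-\bar\mu)\big)_i\ge-\frac{4\beta}m\,\big|\big(R(\mu-\bar\mu)\big)_i\big|\;\big|\big(u-\bar u-R(v-\bar u)\big)_i\big|.
\]
\end{lemma}

\begin{proof}
We may assume that the left side is negative. Suppose that $\lambda_i<\bar\lambda_i$ and $(R\mu)_i>(R\bar\mu)_i$. Then $\lambda_i<\beta$ and $\bar\lambda_i>-\beta$, so \eqref{sub} gives $(Rv)_i\le0\le(R\bar u)_i$. As $\bar u$ is resolved, $\bar u_i\ge-m/2>a$, and thus $(R\bar\mu)_i\ge0$. Hence $(R\mu)_i>0$, which forces $u_i=b$. We conclude that $(u-Rv)_i\ge m$.

If $\lambda_i>\bar\lambda_i$ and $(R\mu)_i<(R\bar\mu)_i$, the symmetric argument gives $(u-Rv)_i\le-m$. In both cases $|(u-Rv)_i-(\bar u-R\bar u)_i|\ge m/2$, while $|\lambda_i-\bar\lambda_i|\le2\beta$.
\end{proof}

Define
\begin{equation}\label{kappa}
\kappa=1+\frac{\|S\|^2}\alpha+\Big(\frac\beta{\alpha m}\Big)^2,\qquad Q(z)=\|\lambda+\mu-p\|^2+\alpha\|A_hp\|^2 .
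\end{equation}
Since $\|p\|\le\|S\|\,\|A_hp\|$, the Cauchy--Schwarz inequality yields
\begin{equation}\label{Q}
\|p\|^2\le\kappa Q(z),\qquad\|\lambda+\mu\|^2\le\kappa Q(z).
\end{equation}
Expanding the quadratic part of $\Phi_h$, we have for $\xi\in\alpha\partial\Phi_h(z)$ and all $z'\in Y_h^3$
\begin{equation}\label{cvx}
2\alpha\Phi_h(z')\ge2\alpha\Phi_h(z)+2\langle\xi,z'-z\rangle+Q(z'-z).
\end{equation}
The form $Q$ vanishes on the directions $(\lambda,0,-\lambda)$. Lemma~\ref{lem:sign} provides the missing control.

\begin{lemma}[global error bound]\label{lem:eb}
Let $z_h^*$ be a solution of \eqref{Dh} for which $u_h^*$ is resolved. Then
\[
\|z-z_h^*\|\le c\kappa\|\xi\|\qquad\text{for all }z\in Y_h^3\text{ and }\xi\in\alpha\partial\Phi_h(z).
\]
In particular, $z_h^*$ is the only solution.
\end{lemma}

\begin{proof}
Let $w=p-\lambda-\mu$. A dot denotes the difference between a quantity at $z$ and at $z_h^*$. Adding \eqref{cvx} at $z$ and at $z_h^*$ gives $Q(\dot z)\le\|\xi\|\,\|\dot z\|$.

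Write $\xi=(\xi_1,\xi_2,\xi_3)$. Then $v=(w+\xi_1)/\alpha\in\partial f(\lambda)$ and $u=(w+\xi_3)/\alpha\in\partial g(\mu)$. Moreover $v-u_h^*=(\dot w+\xi_1)/\alpha$ and $u-u_h^*=(\dot w+\xi_3)/\alpha$. We apply Lemma~\ref{lem:sign} with $\bar u=u_h^*$ and sum with the weights $(W_h)_{ii}$:
\[
\langle\dot\lambda,\dot\mu\rangle\ge-\frac{c\beta}{\alpha m}\|\dot\mu\|\big(\|\dot w\|+\|\xi\|\big).
\]
Together with \eqref{Q}, this gives
\[
\|\dot z\|^2=\|\dot p\|^2+\|\dot\lambda+\dot\mu\|^2-2\langle\dot\lambda,\dot\mu\rangle
\le2\kappa Q(\dot z)+c\sqrt\kappa\,\|\dot z\|\big(Q(\dot z)^{1/2}+\|\xi\|\big).
\]
By Young's inequality, $\|\dot z\|^2\le c\kappa(Q(\dot z)+\|\xi\|^2)\le c\kappa(\|\xi\|\,\|\dot z\|+\|\xi\|^2)$. The claim follows because $\kappa\ge1$.
\end{proof}

The next lemma is the basic inequality of the mABCD analysis \cite{Cui,CST}, with its remainder terms retained. Put $d^k=z^k-\tilde z^k=(d_\lambda^k,d_p^k,d_\mu^k)$.

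\begin{lemma}\label{lem:step}
For $k\ge1$,
\begin{equation}\label{xi}
\xi^k:=\big(d_\mu^k-(T_h+D_1)d_\lambda^k,\ -d_\mu^k,\ -D_2d_\mu^k\big)\in\alpha\partial\Phi_h(z^k).
\end{equation}
Moreover, for every $z=(\lambda,p,\mu)\in\operatorname{dom}\Phi_h$,
\begin{equation}\label{step}
\begin{aligned}
2\alpha\big(\Phi_h(z^k)-\Phi_h(z)\big)&+\|z^k-z\|_{\mathcal H}^2-\|\tilde z^k-z\|_{\mathcal H}^2\\
&\le-\|d_\lambda^k\|_{T_h+D_1}^2-\|d_\mu^k\|_{D_2}^2-\kappa^{-1}\|\lambda^k+\tilde\mu^k-\lambda-\mu\|^2 .
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
The optimality conditions of the nonsmooth subproblems are
\[
\hat p^k-\lambda^k-\tilde\mu^k-D_1d_\lambda^k\in\alpha\partial f(\lambda^k),\qquad p^k-\lambda^k-\mu^k-D_2d_\mu^k\in\alpha\partial g(\mu^k).
\]
Adding $\lambda^k+\mu^k-p^k$ to both and using $p^k-\hat p^k=T_hd_\lambda^k$ gives the first and third components of \eqref{xi}. The second follows from $\nabla_p\Phi_h(\lambda^k,p^k,\tilde\mu^k)=0$.

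Let $z-z^k=(\lambda',p',\mu')$. Then
\begin{align*}
2\langle\xi^k,z-z^k\rangle&=-2\langle\mathcal Hd^k,z-z^k\rangle+2\langle d_\mu^k,\lambda'+\mu'-p'\rangle,\\
-2\langle\mathcal Hd^k,z-z^k\rangle&=\|z^k-z\|_{\mathcal H}^2-\|\tilde z^k-z\|_{\mathcal H}^2+\|d^k\|_{\mathcal H}^2,\\
Q(z-z^k)+2\langle d_\mu^k,\lambda'+\mu'-p'\rangle&=Q\big(z-(\lambda^k,p^k,\tilde\mu^k)\big)-\|d_\mu^k\|^2.
\end{align*}
Insert these identities into \eqref{cvx} at $z^k$, and use the second bound in \eqref{Q}.
\end{proof}

For $k\ge2$ and $z=z^{k-1}$, the right side of \eqref{step} equals $-\Delta_k$, where
\[
\Delta_k=\|d_\lambda^k\|_{T_h+D_1}^2+\|d_\mu^k\|_{D_2}^2+\kappa^{-1}\|r^k\|^2,\qquad r^k=\lambda^k+\tilde\mu^k-\lambda^{k-1}-\mu^{k-1}.
\]
The operator $D_2$ need not be uniformly positive definite. We therefore use two consecutive steps to control $\xi^k$.

\begin{lemma}\label{lem:two}
For $k\ge2$ we have $\|\xi^k\|^2\le c\kappa(\Delta_k+\Delta_{k+1})$.
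\end{lemma}

\begin{proof}
By Step 2, $r^{k+1}=\lambda^{k+1}-\lambda^k+\theta_k(\mu^k-\mu^{k-1})$ and $d_\lambda^{k+1}=\lambda^{k+1}-\lambda^k-\theta_k(\lambda^k-\lambda^{k-1})$. Hence
\[
\theta_kd_\mu^k=r^{k+1}-\theta_kr^k-d_\lambda^{k+1}.
\]
Since $\frac15\le\theta_k\le1$ and $D_1\preceq4I$, we get
\[
\|d_\mu^k\|_{D_1}\le5\big(2\|r^{k+1}\|+2\|r^k\|+\|d_\lambda^{k+1}\|_{D_1}\big).
\]
Now \eqref{D12} gives
\[
2\|d_\mu^k\|^2\le\|d_\mu^k\|_{D_1}^2+\|d_\mu^k\|_{D_2}^2\le c\kappa(\Delta_k+\Delta_{k+1}).
\]
Finally, $\|\xi^k\|^2\le c(\|d_\lambda^k\|_{T_h+D_1}^2+\|d_\mu^k\|^2)$ by \eqref{xi}.
\end{proof}

\begin{theorem}\label{thm:lin}
There is an absolute constant $c_*>0$ such that the following holds with
\begin{equation}\label{rho}
\rho=(1+c_*\kappa^{-3})^{-1}.
\end{equation}
If $u_h^*$ is resolved, then for every $z^0\in Y_h^3$ the iterates of Algorithm~\ref{alg:d} satisfy
\begin{align}
\Phi_h(z^k)-\Phi_h(z_h^*)&\le\frac{4\tau_h}{(k+1)^2}\,\rho^{\lfloor(k-1)/3\rfloor}&&(k\ge1),\label{linval}\\
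\|z^k-z_h^*\|^2&\le\frac{c\kappa^3\alpha\tau_h}{k^2}\,\rho^{\lfloor(k-2)/3\rfloor}&&(k\ge2).\label{linit}
\end{align}
\end{theorem}

\begin{proof}
Put $s^k=t_kz^k-(t_k-1)z^{k-1}-z_h^*$ and
\[
V_k=2\alpha t_k^2\big(\Phi_h(z^k)-\Phi_h(z_h^*)\big)+\|s^k\|_{\mathcal H}^2 .
\]
Inequality \eqref{step} with $k=1$ and $z=z_h^*$ gives $V_1\le2\alpha\tau_h$.

For $k\ge2$, take \eqref{step} at $z=z^{k-1}$ with weight $t_k(t_k-1)=t_{k-1}^2$ and at $z=z_h^*$ with weight $t_k$, and add. For every $x\in Y_h^3$,
\begin{multline*}
t_k(t_k-1)\|x-z^{k-1}\|_{\mathcal H}^2+t_k\|x-z_h^*\|_{\mathcal H}^2\\
=\|t_kx-(t_k-1)z^{k-1}-z_h^*\|_{\mathcal H}^2+(t_k-1)\|z^{k-1}-z_h^*\|_{\mathcal H}^2 .
\end{multline*}
The first vector on the right is $s^k$ for $x=z^k$, and $s^{k-1}$ for $x=\tilde z^k$. We obtain
\begin{equation}\label{decr}
V_k+t_{k-1}^2\Delta_k\le V_{k-1}\qquad(k\ge2).
\end{equation}

Convexity gives $\alpha(\Phi_h(z^k)-\Phi_h(z_h^*))\le\|\xi^k\|\,\|z^k-z_h^*\|$. Lemmas~\ref{lem:eb} and~\ref{lem:two} and \eqref{decr} then show, for $k\ge2$,
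\begin{equation}\label{key}
\alpha\big(\Phi_h(z^k)-\Phi_h(z_h^*)\big)+\|z^k-z_h^*\|^2\le c\kappa^2\|\xi^k\|^2\le c\kappa^3\,\frac{V_{k-1}-V_{k+1}}{t_{k-1}^2}.
\end{equation}
Let $k\ge3$. We have $\|s^k\|_{\mathcal H}^2\le10t_k^2(\|z^k-z_h^*\|^2+\|z^{k-1}-z_h^*\|^2)$ and $t_k\le3t_{k-2}$. So \eqref{key}, used at $k$ and at $k-1$, yields
\[
V_{k+1}\le V_k\le c\kappa^3(V_{k-2}-V_{k+1}).
\]
With $c_*$ the reciprocal of this last constant $c$, it follows that $V_{j+3}\le\rho V_j$ for $j\ge1$. As $V_k$ is nonincreasing, $V_k\le2\alpha\tau_h\rho^{\lfloor(k-1)/3\rfloor}$. Since $t_k\ge(k+1)/2$, this proves \eqref{linval}, and \eqref{key} gives \eqref{linit}.
\end{proof}

\section{Robustness with respect to $h$}\label{sec:4}

It remains to show that $u_h^*$ is resolved and to compare $\tau_h$ with $\tau(\gamma)$. The first task needs an $L^\infty$ estimate for the control, and the second needs $L^1$ estimates for both multipliers. Throughout this section $h$ is sufficiently small, and
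\[
\varepsilon_1=h^2,\qquad\varepsilon_2=h^{3/2},\qquad\varepsilon_\infty=h^{1/2}.
\]
We call $(u,\lambda,\mu)\in Y_h^3$ a \emph{decomposition} of $p\in Y_h$ if
\[
p=\alpha u+\lambda+\mu,\qquad u\in\partial f(\lambda)\cap\partial g(\mu).
\]
Every $p\in Y_h$ has one, obtained by minimizing the coercive function $f(\lambda)+g(\mu)+\frac1{2\alpha}\|p-\lambda-\mu\|^2$. Because of the mass matrix, there is no nodewise formula like \eqref{proj}. We show that decompositions are nevertheless stable in every $L^r$. The argument uses exponential localization, which is classical for the $L^2$ projection \cite{DDW}.

\begin{lemma}\label{lem:stab}
Let $1\le r\le\infty$. Then $\|v\|_{L^r}\le C\|Rv\|_{L^r}$ for $v\in Y_h$. If $(u,\lambda,\mu)$ and $(\bar u,\bar\lambda,\bar\mu)$ are decompositions of $p$ and $\bar p$, and $\bar u$ is resolved, then
\[
\|u-\bar u\|_{L^r}+\|\lambda-\bar\lambda\|_{L^r}+\|\mu-\bar\mu\|_{L^r}\le C\|p-\bar p\|_{L^r}.
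\]
\end{lemma}

\begin{proof}
Let $0<\epsilon\le1/(4\gamma)$. For a node $x_j$ put $\omega_i=e^{-\epsilon|x_i-x_j|/h}$ and $v^\omega=\sum_i\omega_iv_i\phi_i$. Suppose that $v,w\in Y_h$ satisfy $\|v^\omega\|\le C\|w^\omega\|$ for every $j$, with $\epsilon$ independent of $h$. Then
\[
|v_j|\le C\Big(\sum_i\omega_i^2w_i^2\Big)^{1/2}\le C\sum_ie^{-\epsilon|x_i-x_j|/h}|w_i| .
\]
By quasi-uniformity, this symmetric kernel has uniformly bounded row sums, and $\|v\|_{L^r}$ is equivalent to $h^{n/r}\|(v_i)\|_{\ell^r}$. Hence $\|v\|_{L^r}\le C\|w\|_{L^r}$. It thus suffices to prove weighted $L^2$ estimates.

If $R_{il}\ne0$, then $|\omega_i/\omega_l-1|\le2\epsilon$. As $R$ has nonnegative entries and norm at most $1$, we get $|(Rv)^\omega-Rv^\omega|_h\le2\epsilon|v^\omega|_h$. Consequently
\begin{equation}\label{comm}
\frac1{2\gamma}|v^\omega|_h\le|(Rv)^\omega|_h\le2|v^\omega|_h,\qquad
\big|((Rv)^\omega,w^\omega)_h-\langle v^\omega,w^\omega\rangle\big|\le2\epsilon\gamma\|v^\omega\|\,\|w^\omega\| .
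\end{equation}
This proves the first claim.

Let $U=(u-\bar u)^\omega$, $X=(\lambda-\bar\lambda)^\omega$, $Z=(\mu-\bar\mu)^\omega$ and $F=(p-\bar p)^\omega=\alpha U+X+Z$. The nodal relations \eqref{sub} are monotone, so $((R(u-\bar u))^\omega,X)_h\ge0$ and $((R(\mu-\bar\mu))^\omega,U)_h\ge0$. Testing $F$ with $U$ and using \eqref{comm}, we find
\begin{equation}\label{U}
\alpha\|U\|\le\|F\|+2\epsilon\gamma\big(\|X\|+\|Z\|\big).
\end{equation}
Next apply Lemma~\ref{lem:sign} with $v=u$ and sum with the weights $(W_h)_{ii}\omega_i^2$. By \eqref{comm},
\[
\langle X,Z\rangle\ge-C\|Z\|\,\|U\|-\tfrac12\|X\|\,\|Z\|.
\]
Therefore $\frac12(\|X\|^2+\|Z\|^2)\le\|F-\alpha U\|^2+C\|Z\|\,\|U\|$, and so
\[
\|X\|+\|Z\|\le C_1\big(\|F\|+\|U\|\big)
\]
with $C_1$ independent of $\epsilon$, $j$ and $h$. Choose $\epsilon$ so that also $2\epsilon\gamma C_1\le\alpha/2$. Then \eqref{U} gives $\|U\|+\|X\|+\|Z\|\le C\|F\|$.
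\end{proof}

The next lemma controls the cells near the kinks in \eqref{proj}. It reflects the known extra smoothness of truncations of Sobolev functions \cite{Savare}; we give a direct proof. Let $B_i$ be the closed ball with center $x_i$ and radius $h$. It contains the support of $\phi_i$, and these balls have uniformly bounded overlap.

\begin{lemma}\label{lem:level}
Let $p\in H^2(\mathbb R^n)$ have compact support and let $\ell\in\mathbb R$. Put $o_i=\operatorname{osc}_{B_i}p$ if $\ell\in p(B_i)$, and $o_i=0$ otherwise. Then
\[
\Big\|\sum_io_i\mathbf 1_{B_i}\Big\|_{L^r}\le C\varepsilon_r,\qquad r\in\{1,2,\infty\},
\]
where $C$ may depend on $p$.
\end{lemma}

\begin{proof}
The case $r=\infty$ follows from $p\in C^{0,1/2}$. Let $r\in\{1,2\}$ and $\delta>0$.

Take $\varphi\in C_c^\infty(\mathbb R)$ and a component $J$ of $\{\varphi'\ne0\}$. On $J$ put $\zeta=(\varphi-\ell)/\varphi'$ and $G=|\varphi'|^r\Pi_{[-\delta,\delta]}(\zeta)$. Since $\zeta'=1-\zeta\varphi''/\varphi'$,
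\[
\big|G'-|\varphi'|^r\mathbf 1_{\{|\zeta|<\delta\}}\big|\le r\delta|\varphi'|^{r-1}|\varphi''|\quad\text{a.e. on }J.
\]
The function $G$ tends to $0$ at both ends of $J$. Integrating and summing over $J$, we get
\[
\int_{\{|\varphi-\ell|<\delta|\varphi'|\}}|\varphi'|^r\le r\delta\int|\varphi'|^{r-1}|\varphi''|.
\]
For smooth $p$, apply this with $\sqrt n\,\delta$ on all lines parallel to the coordinate axes. At every point some partial derivative has modulus at least $|\nabla p|/\sqrt n$. Hence
\begin{equation}\label{band}
\int_{\Sigma_\delta}|\nabla p|^r\le C\delta\int|\nabla p|^{r-1}|\nabla^2p|,\qquad\Sigma_\delta=\{|p-\ell|<\delta|\nabla p|\}.
\end{equation}
Mollification and Fatou's lemma extend \eqref{band} to the given $p$.

Now let $\ell\in p(B_i)$, and let $g_i$ be the mean of $\nabla p$ over $B_i$. On $B_i$ define
\[
\chi_i(x)=2h|\nabla p(x)-g_i|+\operatorname{osc}_{x'\in B_i}\big(p(x')-g_i\cdot x'\big).
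\]
The scaled Poincar\'e and Sobolev inequalities give $\|\chi_i\|_{L^2(B_i)}\le Ch^2\|\nabla^2p\|_{L^2(B_i)}$. For a.e.\ $x\in B_i$,
\[
|p(x)-\ell|\le o_i\le2h|\nabla p(x)|+\chi_i(x).
\]
If $o_i>2\chi_i(x)$, then $o_i<4h|\nabla p(x)|$ and $x\in\Sigma_{4h}$. Thus $o_i\le4h|\nabla p|\mathbf 1_{\Sigma_{4h}}+2\chi_i$ a.e.\ on $B_i$. By bounded overlap and \eqref{band}, the norm in question is at most $Ch^{1+1/r}+Ch^2$.
\end{proof}

\begin{lemma}\label{lem:cons}
There are $\bar p\in Y_h$ and a decomposition $(\bar u,\bar\lambda,\bar\mu)$ of $\bar p$ such that $\|\bar u-R\bar u\|_{L^\infty}\le Ch^{1/2}$ and
\[
\|\bar u-u^*\|_{L^r}+\|\bar\lambda-\lambda^*\|_{L^r}+\|\bar\mu-\mu^*\|_{L^r}+\|\bar p-p^*\|_{L^r}\le C\varepsilon_r,\qquad r\in\{1,2,\infty\}.
\]
\end{lemma}

\begin{proof}
Extend $p^*$ to a compactly supported function in $H^2(\mathbb R^n)$. Call $i$ \emph{critical} if $p^*(B_i)$ meets $\mathcal K=\{\alpha a-\beta,-\beta,\beta,\alpha b+\beta\}$. Put $o_i=\operatorname{osc}_{B_i}p^*$ for critical $i$, and $o_i=0$ otherwise. By Lemma~\ref{lem:level}, the function $O_h=\sum_io_i\mathbf 1_{B_i}$ satisfies $\|O_h\|_{L^r}\le C\varepsilon_r$.

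By \eqref{proj}, each $v\in\{u^*,\lambda^*,\mu^*\}$ has the form $\varphi(p^*)$, where $\varphi$ is Lipschitz, piecewise affine with kinks in $\mathcal K$, and $\varphi(0)=0$. On $\Omega\setminus\Omega_h$, and on cells where $p^*$ avoids $\mathcal K$, we have $|v-I_hv|\le C|p^*-I_hp^*|$. For small $h$ every other cell has only interior vertices, because $p^*$ is continuous and vanishes on $\Gamma$. These vertices are critical, so $|v-I_hv|\le CO_h$ on such a cell. With \eqref{fe},
\begin{equation}\label{interp}
\|v-I_hv\|_{L^r}\le C\varepsilon_r\qquad(v=u^*,\lambda^*,\mu^*).
\end{equation}

Set $\bar u=I_hu^*$. H\"older continuity of $u^*$ gives $\|\bar u-R\bar u\|_{L^\infty}\le Ch^{1/2}$. Define $\bar\lambda,\bar\mu\in Y_h$ by
\[
\bar\lambda_i=\begin{cases}\beta\operatorname{sign}(R\bar u)_i,&(R\bar u)_i\ne0,\\ \lambda^*(x_i),&(R\bar u)_i=0,\end{cases}
\qquad
(R\bar\mu)_i=\begin{cases}\mu^*(x_i),&i\text{ critical},\\(RI_h\mu^*)_i,&\text{otherwise}.\end{cases}
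\]

By \eqref{sub}, $\bar u\in\partial f(\bar\lambda)$. If $(R\bar u)_i>0$, then $p^*>\beta$ at some node in $B_i$. So either $\lambda^*(x_i)=\beta$, or $i$ is critical and $0\le\beta-\lambda^*(x_i)\le o_i$. The case $(R\bar u)_i<0$ is symmetric. Hence $|\bar\lambda-I_h\lambda^*|\le O_h$.

If $i$ is not critical, the cone $N_{[a,b]}(u^*(x_j))$ is the same for all nodes $x_j\in B_i$. It therefore contains the nonnegative combination $(RI_h\mu^*)_i$. If $i$ is critical, then $(R\bar\mu)_i\in N_{[a,b]}(\bar u_i)$ by \eqref{proj}. Thus $\bar u\in\partial g(\bar\mu)$.

As a function of $p^*$, the multiplier $\mu^*$ is $1$-Lipschitz and vanishes on $\mathcal K$. So $|\mu^*|\le o_i$ on $B_i\cap\Omega$ for critical $i$, which gives $|R(\bar\mu-I_h\mu^*)|\le2O_h$. By Lemma~\ref{lem:stab}, $\|\bar\mu-I_h\mu^*\|_{L^r}\le C\varepsilon_r$. Now set $\bar p=\alpha\bar u+\bar\lambda+\bar\mu$ and use \eqref{interp}.
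\end{proof}

\begin{proposition}\label{prop:err}
There is $h_0>0$ such that for $h\le h_0$ problem \eqref{Dh} has a unique solution, $u_h^*$ is resolved, and
\[
\|u_h^*-u^*\|_{L^r}+\|z_h^*-z^*\|_{L^r}\le C\varepsilon_r,\qquad r\in\{1,2,\infty\}.
\]
\end{proposition}

\begin{proof}
Let $z_h^*$ be any solution. Take the decomposition from Lemma~\ref{lem:cons}; for small $h$, its component $\bar u$ is resolved. Put $\check p=S_h(y_d-S_h(u^*+y_r))$, and let $(\check u,\check\lambda,\check\mu)$ be a decomposition of $\check p$. By \eqref{kkt}, \eqref{fe} and \eqref{smooth}, $\|\check p-p^*\|_{L^r}\le C\varepsilon_r$. Lemmas~\ref{lem:stab} and~\ref{lem:cons} then give $\|\check u-u^*\|_{L^1}\le Ch^2$.

By \eqref{kkth}, $(u_h^*,\lambda_h^*,\mu_h^*)$ is a decomposition of $p_h^*=\check p-S_h^2(u_h^*-u^*)$. Monotonicity of $\partial f$ and $\partial g$ yields
\[
0\le\langle p_h^*-\check p,u_h^*-\check u\rangle=-\|S_h(u_h^*-u^*)\|^2+\langle S_h(u_h^*-u^*),S_h(\check u-u^*)\rangle .
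\]
With \eqref{smooth}, this shows
\[
\|p_h^*-\check p\|_{L^\infty}\le C\|S_h(u_h^*-u^*)\|\le C\|S_h(\check u-u^*)\|\le C\|\check u-u^*\|_{L^1}\le Ch^2 .
\]
Hence $\|p_h^*-\bar p\|_{L^r}\le C\varepsilon_r$, and a second use of Lemmas~\ref{lem:stab} and~\ref{lem:cons} proves the error estimates. Finally,
\[
\|u_h^*-Ru_h^*\|_{L^\infty}\le2\|u_h^*-\bar u\|_{L^\infty}+\|\bar u-R\bar u\|_{L^\infty}\le Ch^{1/2}.
\]
So $u_h^*$ is resolved for small $h$, and Lemma~\ref{lem:eb} gives uniqueness.
\end{proof}

We can now state the main result. Let $z_h^k$ be the iterates of Algorithm~\ref{alg:d}, and let $z^k$ be those of Algorithm~\ref{alg:c} with $\sigma=\gamma$.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:1} and~\ref{ass:2} hold. Let $\rho<1$ be given by \eqref{rho} and \eqref{kappa}, so that it depends only on $\|S\|^2/\alpha$ and $\beta/(\alpha m)$. There is $h_0>0$ such that the following statements hold for all $h\le h_0$.
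\begin{enumerate}
\item[(i)] Problem \eqref{Dh} has a unique solution $z_h^*$. For every $z_h^0\in Y_h^3$ the iterates satisfy \eqref{linit} and
\[
\Phi_h(z_h^k)-\Phi_h(z_h^*)\le\frac{4\tau_h}{(k+1)^2}\,\rho^{\lfloor(k-1)/3\rfloor}\qquad(k\ge1).
\]
\item[(ii)] If $z^0\in(H^2\cap H_0^1)^3$ and $z_h^0=I_hz^0$, then
\[
|\tau_h-\tau(\gamma)|\le Ch^2 .
\]
\item[(iii)] For the starting points in (ii), there is $\vartheta>0$, independent of $h$, such that
\[
\|z_h^k-z^*\|\le C\big(h^{3/2}+\rho^{k/6}\big)\quad(k\ge2),\qquad\sup_{k\ge1}\|z_h^k-z^k\|\le Ch^\vartheta .
\]
\end{enumerate}
The constants $C$ in (ii) and (iii) may depend on $z^0$.
\end{theorem}

\begin{proof}
(i) Combine Proposition~\ref{prop:err} with Theorem~\ref{thm:lin}.

(ii) Put $e=\lambda^0-\lambda^*$, $d=\mu^0-\mu^*$, $e_h=\lambda_h^0-\lambda_h^*$ and $d_h=\mu_h^0-\mu_h^*$. By \eqref{tau} and \eqref{tauh},
\begin{equation}\label{expand}
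\begin{aligned}
2\alpha\big(\tau_h-\tau(\gamma)\big)={}&\|e_h\|_{D_1}^2-\gamma\|d_h\|_{I-R}^2+\langle e_h,(T_h-T)e_h\rangle\\
&+2\langle Te,e_h-e\rangle+2\gamma\langle d,d_h-d\rangle\\
&+\|e_h-e\|_T^2+\gamma\|d_h-d\|^2 .
\end{aligned}
\end{equation}
Proposition~\ref{prop:err} and \eqref{fe} give $\|e_h-e\|_{L^r}+\|d_h-d\|_{L^r}\le C\varepsilon_r$. Since $e,d\in H^1$, it follows from \eqref{inv} that $\|\nabla e_h\|+\|\nabla d_h\|\le C$. So the first line of \eqref{expand} is $O(h^2)$ by \eqref{Th}, \eqref{D12} and \eqref{lump}. The second line is $O(h^2)$ by the $L^1$ estimates, because $Te,d\in L^\infty$. The third line is $O(h^3)$.

(iii) The first bound follows from \eqref{linit}, part (ii) and Proposition~\ref{prop:err}. For the second, consider the seminorm
\[
[v_h,v]=\|v_h-v\|+h\|v\|_{H^1}\qquad\text{on }Y_h\times H_0^1 .
\]
Let $\varphi$ be $\Pi_{[-\beta,\beta]}$ or $\psi_\gamma$. Both are $1$-Lipschitz and vanish at $0$, so a cellwise estimate gives $\|I_h\varphi(v_h)-\varphi(v_h)\|\le Ch\|\nabla v_h\|$. By \eqref{D12} and \eqref{lump}, also $\|(R^{\pm1}-I)v_h\|\le Ch\|\nabla v_h\|$. Using \eqref{inv}, \eqref{Th} and $\|P(v)\|_{H^1}\le C(1+\|v\|)$, we obtain
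\[
[R^{\pm1}v_h,v]+[I_h\varphi(v_h),\varphi(v)]+[P_h(v_h),P(v)]\le C\big([v_h,v]+h\big).
\]

By \eqref{closed}, Algorithm~\ref{alg:d} turns into Algorithm~\ref{alg:c} with $\sigma=\gamma$ when $R^{\pm1}$, $I_h\varphi$ and $P_h$ are replaced by $I$, $\varphi$ and $P$. Hence the numbers $\eta_k=[\lambda_h^k,\lambda^k]+[p_h^k,p^k]+[\mu_h^k,\mu^k]$ satisfy
\[
\eta_k\le C(\eta_{k-1}+\eta_{k-2}+h),\qquad\eta_{-1}:=\eta_0\le Ch .
\]
Thus there is $\Lambda>1$, independent of $h$, with
\begin{equation}\label{fixedk}
\|z_h^k-z^k\|\le C\Lambda^kh .
\end{equation}
Letting $h\to0$ at fixed $k\ge2$ in the first bound of (iii) gives $\|z^k-z^*\|\le C\rho^{k/6}$. Therefore
\[
\|z_h^k-z^k\|\le C(h^{3/2}+\rho^{k/6})\qquad(k\ge2).
\]
We use \eqref{fixedk} if $k=1$ or $\Lambda^k\le h^{-1/2}$, and the last estimate otherwise. This proves the claim with $\vartheta=\min\{1/2,\ |\ln\rho|/(12\ln\Lambda)\}$.
\end{proof}

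\begin{remark}[sharpness and comparison with \cite{SST}]\label{rem:sharp}
Let $\Omega$ be the unit ball, $y_d=y_r=0$, $\lambda^0=p^0=0$ and $\mu^0=1-|x|^2$. Then $z^*=z_h^*=0$. By concavity, $0\le I_h\mu^0\le\mu^0$. So \eqref{D12}, \eqref{lump} and Poincar\'e's inequality give, for small $h$,
\[
2\alpha\big(\tau(\gamma)-\tau_h\big)\ge\gamma\|I_h\mu^0\|_{I-R}^2\ge\|I_h\mu^0\|_{D_1}^2\ge C^{-1}h^2 .
\]
The order in (ii) therefore cannot be improved.

This example satisfies the hypotheses of \cite[Theorem 4]{SST}, but $\tau_h\to\tau(\gamma)=\gamma\tau>\tau$. Thus $\tau_h\le\tau+Ch$ is false in general. The discrepancy arises because the proof in \cite{SST} evaluates the block $\gamma M_hW_h^{-1}M_h$ as $M_h$. Since always $\tau(\gamma)\le\gamma\tau$, Theorem~\ref{thm:main} does recover the bound $4(\tau+Ch^2)/(k+1)^2$ once $\gamma\rho^{\lfloor(k-1)/3\rfloor}\le1$. This happens after a number of steps independent of $h$.
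\end{remark}

\begin{remark}[the case $ab=0$]\label{rem:deg}
If $a=0$ and $y_d=y_r=0$, every $(\lambda,0,-\lambda)$ with $0\le\lambda\le\beta$ solves \eqref{D}. Uniqueness is lost, and we claim no linear rate for $ab=0$. The identity \eqref{expand} remains valid, however. Suppose, as in \cite{SST}, that $\|z_h^*-z^*\|=O(h)$. If also $\|z_h^0-z^0\|=O(h)$ and $e,d\in H^1$, the proof of (ii), with $L^2$ bounds in place of $L^1$ bounds, gives $|\tau_h-\tau(\gamma)|\le Ch$ for all $a\le0\le b$.
\end{remark}

\section{Concluding remarks}\label{sec:5}

For control bounds $a<0<b$, the sGS-mABCD method converges linearly at a rate that does not deteriorate under mesh refinement, and no change to the algorithm is required. By Theorem~\ref{thm:main}(iii), the control $(p_h^k-\lambda_h^k-\mu_h^k)/\alpha$ is within $O(h^{3/2})$ of $u^*$ in $L^2$ after $O(|\ln h|)$ iterations. The continuous limit of the method is Algorithm~\ref{alg:c} with $\sigma=n+2$, and the convergence factors of the two methods differ by $O(h^2)$. We do not claim that the power of $\kappa$ in \eqref{rho} or the exponent $\vartheta$ is optimal.

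\begin{thebibliography}{99}
\bibitem{BCL} C. Bao, L. Chen, J. Li, The global R-linear convergence of Nesterov's accelerated gradient method with unknown strongly convex parameter, arXiv:2308.14080.
\bibitem{BT} A. Beck, M. Teboulle, A fast iterative shrinkage-thresholding algorithm for linear inverse problems, SIAM J. Imaging Sci. 2 (2009).
\bibitem{Ciarlet} P. G. Ciarlet, The Finite Element Method for Elliptic Problems, North-Holland, 1978.
\bibitem{Cui} Y. Cui, Large Scale Composite Optimization Problems with Coupled Objective Functions: Theory, Algorithms and Applications, PhD thesis, National University of Singapore, 2016.
\bibitem{CST} Y. Cui, D. Sun, K.-C. Toh, Computing the best approximation over the intersection of a polyhedral set and the doubly nonnegative cone, arXiv:1803.06566.
\bibitem{DHV} A. L. Dontchev, W. W. Hager, V. M. Veliov, Uniform convergence and mesh independence of Newton's method for discretized variational problems, SIAM J. Control Optim. 39 (2000).
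\bibitem{DDW} J. Douglas, T. Dupont, L. Wahlbin, The stability in $L^q$ of the $L^2$-projection into finite element function spaces, Numer. Math. 23 (1975).
\bibitem{Grisvard} P. Grisvard, Elliptic Problems in Nonsmooth Domains, Pitman, 1985.
\bibitem{HU} M. Hinterm\"uller, M. Ulbrich, A mesh-independence result for semismooth Newton methods, Math. Program. 101 (2004).
\bibitem{LSY} B. Li, B. Shi, Y. Yuan, Linear convergence of forward-backward accelerated algorithms without knowledge of the modulus of strong convexity, SIAM J. Optim. 34 (2024).
\bibitem{LST} X. Li, D. Sun, K.-C. Toh, A block symmetric Gauss--Seidel decomposition theorem for convex composite quadratic programming and its applications, Math. Program. 175 (2019).
\bibitem{RT} P.-A. Raviart, J.-M. Thomas, Introduction \`a l'analyse num\'erique des \'equations aux d\'eriv\'ees partielles, Masson, 1983.
\bibitem{Savare} G. Savar\'e, On the regularity of the positive part of functions, Nonlinear Anal. 27 (1996).
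\bibitem{SCYalg} X. Song, B. Chen, B. Yu, An efficient duality-based approach for PDE-constrained sparse optimization, arXiv:1708.09094.
\bibitem{SCYmesh} X. Song, B. Chen, B. Yu, Mesh independence of an accelerated block coordinate descent method for sparse optimal control problems, arXiv:1709.00005.
\bibitem{SCYerr} X. Song, B. Chen, B. Yu, Error estimates for sparse optimal control problems by piecewise linear finite element approximation, J. Comput. Math. 39 (2021), 471--492.
\bibitem{SST} X. Song, D. Sun, K.-C. Toh, Mesh independence of a majorized ABCD method for sparse PDE-constrained optimization problems, arXiv:2001.02118.
\bibitem{Stadler} G. Stadler, Elliptic optimal control problems with $L^1$-control cost and applications for the placement of control devices, Comput. Optim. Appl. 44 (2009).
\bibitem{WW} G. Wachsmuth, D. Wachsmuth, Convergence and regularization results for optimal control problems with sparsity functional, ESAIM Control Optim. Calc. Var. 17 (2011).
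\bibitem{WCP} B. Wen, X. Chen, T. K. Pong, Linear convergence of proximal gradient algorithm with extrapolation for a class of nonconvex nonsmooth minimization problems, SIAM J. Optim. 27 (2017).
\end{thebibliography}

\end{document}
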